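# Consistency of Subspace Encoders at a Fixed Truncation Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace encoder method (SUBNET) fits a nonlinear state-space model on short subsections of a data record, each initialised by a learned encoder. Its consistency theorem lets the subsection length $T$ tend to infinity and requires every candidate model to be stable. We remove both requirements for analytic model structures. Every such structure has a finite $T_0$ such that the estimator is strongly consistent for each fixed $T\ge T_0$, provided that the data are exciting and the encoder family becomes rich enough. For a minimal system with global observability index $\nu$, the length $T=\nu+1$ suffices, and this is sharp. For tanh networks with a linear bypass and $n_\mathrm{x}$ states, $T=n_\mathrm{x}+2$ suffices for generic weights, whatever the width and depth. The results allow feedback and need neither stationarity nor mixing. We also prove a finite-sample bound. With sub-Gaussian noise and stable exact realisations, it gives an infinite-horizon prediction error of order $\log N/\sqrt N$ from $N$ samples at fixed $T$. Counterexamples show that analyticity cannot be replaced by smoothness, and that one redundant state rules out any bound on $T$ in terms of the model order.

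## 1 Introduction

Prediction error estimation of a nonlinear state-space model runs the model through the whole data record. This computation is serial, and the Lipschitz constant of the loss can grow exponentially with the length of the run [4]. The subspace encoder method of Beintema, Schoukens and Tóth [1], [2] avoids both problems. It runs the model for only $T$ steps at a time, from initial states that a neural network computes out of past data.

The statistical basis of the method is the consistency theorem in [1, Sec. 4.1], which builds on Ljung [3]. That theorem takes $T\to\infty$ together with the number of samples $N$, so it describes a limit in which the benefits of truncation are lost. It also assumes uniform exponential forgetting over the entire model set, which ordinary training does not enforce.

A fixed $T$ raises a new difficulty. The loss never tests the model beyond $T$ steps, and nothing forces the state reached at the end of a subsection to be one that the encoder would produce. A model can therefore be exact on every subsection and wrong in the long run.

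We give conditions under which this cannot happen. The contributions are:

- Strong consistency for every fixed $T\ge T_0$, with no stability condition on the candidate models and only finite noise variance (Theorems 7 and 12);
- The explicit threshold $T=\nu+1$ for minimal systems, and $T=n_\mathrm{x}+2$ for generic networks of the type recommended in [1] (Theorem 9 and Proposition 10);
- A finite-sample bound and a nearly parametric rate at fixed $T$, without parameter identifiability (Theorem 11 and Corollary 14);
- Examples showing that the threshold is sharp and that analyticity, minimality and a growing encoder lag are needed.

Sections 2 and 3 describe the problem and the estimator. Section 4 contains the results and their proofs, Section 5 the examples, and Section 6 the conclusions.

## 2 Problem setting and preliminaries

### 2.1 Data-generating system

The data $z_k=\mathrm{col}(u_k,y_k)$, $k=1,\dots,N$, come from a system in innovation form,

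$$x_{k+1}=f(x_k,u_k,e_k),\qquad y_k=h(x_k)+e_k,\qquad x_k\in\mathbb R^{n_\mathrm{x}}.\tag{1}$$

Let $(\mathcal F_k)_{k\ge0}$ be a filtration such that $x_1$ is $\mathcal F_0$-measurable and $(u_k,e_k)$ is $\mathcal F_k$-measurable. The $e_k$ are identically distributed with zero mean and finite variance, and $e_k$ is independent of $\mathcal F_{k-1}$. The input may be generated by feedback and satisfies $\sup_k\mathbb E\|u_k\|^2<\infty$.

We write $z_s^t=(z_s,\dots,z_t)$. Norms are Euclidean and $\mathrm{vol}$ is Lebesgue measure. A *box* is a product of compact intervals of positive length.

### 2.2 Identification problem

The candidate models are pairs $(f_\theta,h_\theta)$ with $\theta\in\Theta\subset\mathbb R^{n_\theta}$. Their predictors have the state update

$$F_\theta(x,z)=f_\theta\big(x,u,y-h_\theta(x)\big).$$

A *word* $w$ is a finite sequence of values of $z$. Let $F^k_\theta(x,w)$ be the state reached from $x$ after the first $k$ letters of $w$, and put

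$$\gamma_k(\theta,x,w)=h_\theta\big(F_\theta^k(x,w)\big).$$

The system corresponds to a parameter $\theta_*$. We write $F_*=F_{\theta_*}$, so that $x_{k+1}=F_*(x_k,z_k)$. The goal is to recover the maps $\gamma_k$ of the system for all $k$ from a loss that contains only those with $k<T$.

## 3 The subspace encoder method at fixed truncation

### 3.1 Truncated prediction loss

Take a lag $1\le n\le N/2$ and a length $T\le N-n$, and put $M=N-T-n+1$. For $\xi=(\theta,\eta)\in\Xi=\Theta\times\Lambda$, the SUBNET loss is

$$V(\xi)=\frac1{MT}\sum_{t=n+1}^{N-T+1}\sum_{k=0}^{T-1}\|y_{t+k}-\hat y_{t+k|t}\|^2,\tag{2}$$

where

$$\hat x_{t|t}=\psi_\eta(z_{t-n}^{t-1}),\qquad \hat x_{t+k+1|t}=F_\theta(\hat x_{t+k|t},z_{t+k}),\qquad \hat y_{t+k|t}=h_\theta(\hat x_{t+k|t}).$$

In [1] the encoder also receives $y_t$. Since $y_t$ is the first target of the subsection, we leave it out, as do [2] and the predictor form analysed in [1]. Note that $\max(M,T)\ge N/4$.

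### 3.2 Subspace encoder

The encoders $\psi_\eta$ are measurable maps whose parameters are not tied to $\theta$. The encoder family and its lag may depend on $N$. They enter the analysis through two numbers.

The first is the *approximation error* $a_N=\inf_{\xi\in\Xi}Q(\xi)$, where

$$Q(\xi)=\frac1{MT}\sum_{t,k}\|\Delta_{t,k}(\xi)\|^2,\qquad \Delta_{t,k}(\xi)=\hat y_{t+k|t}-h(x_{t+k}).\tag{3}$$

The second is the *complexity* $H_N=\log|\Xi'|$. Here $\Xi'\subset\Xi$ is a deterministic finite set with the following property. For every $\xi\in\Xi$ there is a $\xi'\in\Xi'$ that changes $\theta$, each $\hat x_{t+k|t}$ and each $\hat y_{t+k|t}$ by at most $N^{-3}$, on every record with $\max_k\|z_k\|\le N^2$. Section 4.4 bounds both numbers for neural encoders.

### 3.3 Parameter estimation

The estimate $\hat\xi_N=(\hat\theta_N,\hat\eta_N)$ is any point with $V(\hat\xi_N)\le\inf_\Xi V+1/N$. As in [1], the analysis concerns minimisers of the loss and not the algorithm that finds them.

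### 3.4 Comparison to the state-of-the-art

A consistency analysis of encoder-based estimation has also been given for Koopman models [5]. For recurrent networks trained on subsections, regret has been bounded in terms of a burn-in period [6], and the truncated gradients have been studied in [7]. We know of no earlier consistency theorem for (2) with general analytic dynamics, a free encoder and a fixed $T$.

Finite-sample results exist for the untruncated prediction error method. Stamouli, Ziemann and Pappas [8] obtain a squared error of order $1/N$ under mixing and quadratic identifiability. Petreczky et al. [9] obtain order $\log N/\sqrt N$ for stable model sets and bounded data. Our squared error is of order $\log^2N/N$. It holds for the truncated loss, without mixing or identifiability.

For linear systems, determination by a finite horizon is classical realisation theory [10]. Sontag used Noetherian arguments to obtain finite observation horizons for polynomial systems [11]. Theorem 7 is a quantitative analytic version of that idea. Lemmas 5 and 6 are forms of Cartan's bounded division [12] and of the Bautin ideal method [13], and we include short proofs. The probabilistic part combines offset inequalities [14], [15] with a martingale small-ball argument in the spirit of [16]. The explicit threshold comes from a separate dimension argument, given in Theorem 9.

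Two of our hypotheses are more specific than those of [1]. We assume analyticity instead of differentiability, and a concrete excitation condition instead of an abstract one.

## 4 Theoretical analysis

Constants $c,C,C_k>0$ may change from line to line. They may depend on the system, the parametrisation, the noise law, the moment bound on $u$, and the quantities in the conditions below. They never depend on $N$, $T$, $n$ or the encoder family.

### 4.1 A finite horizon determines the model

*Model set and data:* The first two conditions are in force throughout this section.

**Condition 1 (Analytic model set).** The set $\Theta$ is compact and $(f,h)=(f_{\theta_*},h_{\theta_*})$ for some $\theta_*\in\Theta$. The maps $f_\theta(x,u,e)$ and $h_\theta(x)$ are real analytic on the whole space, jointly in $\theta$ and their arguments. A box $\mathbb X$ contains all states $x_k$ and the range of every encoder.

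This covers tanh, sigmoid and softplus networks, as well as linear and polynomial models. The state is bounded whenever $f$ and $x_1$ are, and [1] assumes a bounded $f$. Encoder outputs can be clipped to $\mathbb X$. The models need not keep their states in $\mathbb X$.

**Condition 2 (Excitation).** There are a box $\mathbb Z$ of values of $z$ and constants $p,v>0$ with the following property. For each $k$, the conditional law $P_k$ of $z_k$ given $\mathcal F_{k-1}$ almost surely satisfies $P_k(\mathbb Z\setminus A)\ge p$ for all Borel sets $A$ with $\mathrm{vol}(A)\le v$.

For example, this holds if $e_k$ has a density and $u_k$ is a bounded reference or feedback signal plus an independent i.i.d. dither with a density.

For $q=(\theta,\hat x,x)$, define

$$d_k(q)=\max_{0\le i<k}\ \max_{w\in\mathbb Z^i}\|\gamma_i(\theta,\hat x,w)-\gamma_i(\theta_*,x,w)\|,\qquad d_\infty=\sup_kd_k,\tag{4}$$

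and let $\mathbb K=\Theta\times\mathbb X\times\mathbb X$. Each $d_k$ with $k<\infty$ is Lipschitz on $\mathbb K$. The *long-run error* of a model is

$$\mathcal E(\theta)=\limsup_{k\to\infty}\ \max_{\hat x,x\in\mathbb X,\ w\in\mathbb Z^k}\|\gamma_k(\theta,\hat x,w)-\gamma_k(\theta_*,x,w)\|.$$

**Definition 3 (Equivalence set).** $\Theta_*$ is the set of $\theta\in\Theta$ such that $d_\infty(\theta,\hat x,x)=0$ for some $\hat x,x\in\mathbb X$.

By analyticity, the two predictors started in such states agree on all words, including those with letters outside $\mathbb Z$.

The next condition is used only for infinite-horizon error bounds. It concerns only the models in $\Theta_*$.

**Condition 4 (Stable realisations).** For each $\theta\in\Theta_*$, the set $\mathcal R_\theta=\{F^k_\theta(x,w):x\in\mathbb X,\ k\ge0,\ w\in\mathbb Z^k\}$ is bounded. Moreover, there is an $m\ge1$ with $\|\partial_xF_\theta^m\|\le1/4$ on $\mathcal R_\theta\times\mathbb Z^m$.

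*Analytic tools:* Let $\mathcal O_a$ be the ring of germs of holomorphic functions at $a\in\mathbb C^r$, and let $\mathfrak m$ be its maximal ideal. We use two classical facts.

- The ring $\mathcal O_a$ is Noetherian. By Krull's theorem, every ideal $I$ satisfies $I=\bigcap_j(I+\mathfrak m^j)$.
- The ring of germs of holomorphic functions along a compact semianalytic set with a basis of Stein neighbourhoods is Noetherian (Frisch [17]). This applies to any box in $\mathbb R^r\subset\mathbb C^r$.

**Lemma 5 (Domination).** *Let $g_1,\dots,g_l$ generate an ideal $I\subset\mathcal O_a$, and let $U$ be an open neighbourhood of $a$. There are a neighbourhood $U'$ of $a$ and a constant $C$ such that every bounded holomorphic $\varphi$ on $U$ with germ in $I$ satisfies*

$$|\varphi(q)|\le C\sup_U|\varphi|\,\max_i|g_i(q)|,\qquad q\in U'.$$

**Proof.** Membership of $I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. By Krull's theorem, the functions in question therefore form a Banach space under the supremum norm.

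For large $j$, consider those that satisfy $|\varphi|\le j\max_i|g_i|$ on the ball of radius $1/j$ about $a$. These sets are closed, convex and symmetric, and they cover the space. By Baire's theorem one of them has an interior point, so it contains a ball about zero. ∎

**Lemma 6 (Analytic families).** *Let $D(q,b)$ be a vector-valued real analytic map on $\mathbb R^r\times\mathbb R^s$. Let $K\subset\mathbb R^r$ be compact, let $B\subset\mathbb R^s$ be a box, and put $\mu(q)=\max_B\|D(q,\cdot)\|$.*

*(i) For every box $B'\supset B$ there is a $C$ such that $\max_{B'}\|D(q,\cdot)\|\le C\mu(q)$ for all $q\in K$.*

*(ii) If $q_j\in K$ and $\mu(q_j)>0$, then a subsequence of $D(q_j,\cdot)/\mu(q_j)$ converges uniformly on $B$ to a function whose zero set has volume zero.*

*(iii) For every $v'>0$ there is a $c>0$ such that $\mathrm{vol}\{b\in B:\|D(q,b)\|<c\mu(q)\}\le v'$ for all $q\in K$.*

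**Proof.** Extend $D$ to a bounded holomorphic map on $U\times W$, where $U$ is a complex neighbourhood of $K$ and $W$ is a convex complex neighbourhood of $B'$. Fix $a\in K$. Let $I\subset\mathcal O_a$ be generated by the components of $D(\cdot,b)$, $b\in B$. Finitely many of these components already generate $I$.

The class of a component of $D(\cdot,\zeta)$ in the finite-dimensional space $\mathcal O_a/(I+\mathfrak m^j)$ is holomorphic in $\zeta\in W$. It vanishes on $B$, and hence on $W$. By Krull's theorem the component lies in $I$ for every $\zeta\in W$. Lemma 5 now gives

$$\sup_W\|D(q,\cdot)\|\le C\mu(q)$$

for real $q$ near $a$, and compactness extends this to $K$. This proves (i).

By Montel's theorem, a subsequence in (ii) converges locally uniformly on $W$. Its limit is analytic and has maximum norm one on $B$, so its zero set in $B$ is null.

If (iii) failed, there would be $q_j$ with $\mathrm{vol}\{\|D(q_j,\cdot)\|<\mu(q_j)/j\}>v'$. The limit $D_\infty$ from (ii) would satisfy $\mathrm{vol}\{\|D_\infty\|\le\varepsilon\}\ge v'$ for every $\varepsilon>0$, a contradiction. ∎

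*Extrapolation:* The error over a fixed initial horizon bounds the error over every longer horizon linearly.

**Theorem 7 (Finite horizon).** *There is an integer $T_0\ge2$, depending only on the parametrisation and on $\Theta$, $\mathbb X$ and $\mathbb Z$, such that*

$$d_k\le C_k\,d_{T_0}\quad\text{on }\mathbb K,\qquad k=1,2,\dots\tag{5}$$

*Under Condition 4 there are also $c_0,C>0$ such that, for $q=(\theta,\hat x,x)\in\mathbb K$,*

$$d_{T_0}(q)\le c_0\quad\Longrightarrow\quad\mathcal E(\theta)\le d_\infty(q)\le C\,d_{T_0}(q).\tag{6}$$

**Proof.** Along a box containing $(\Theta\times\mathbb X)^2$, consider the components of the maps

$$(\theta,\hat x,\theta',x)\mapsto\gamma_i(\theta,\hat x,w)-\gamma_i(\theta',x,w),\qquad i\ge0,\ w\in\mathbb Z^i.\tag{7}$$

By Frisch's theorem, finitely many of them generate the same ideal as all of them. Choose $T_0\ge2$ larger than every index $i$ among these generators, and then set $\theta'=\theta_*$. On $\mathbb K$ the generators are bounded in modulus by $d_{T_0}$.

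Fix $k$. The maps (7) with $i<k$ are jointly analytic in $(q,w)$, and $w$ ranges over a compact set. They therefore have uniformly bounded holomorphic extensions to a common neighbourhood of $\mathbb K$. Lemma 5 and compactness give (5).

For (6), take $\theta_0\in\Theta_*$ and the corresponding $m$. By compactness there are $r>0$ and $L\ge1$ with the following property. For all $x_0\in\mathcal R_{\theta_0}$ and $w\in\mathbb Z^m$, the map $(\theta,x)\mapsto F_\theta^m(x,w)$ is holomorphic on the complex set $\|\theta-\theta_0\|<r$, $\|x-x_0\|<r$, and there

$$\|\partial_xF_\theta^m\|\le\tfrac12,\qquad\|\partial_\theta F_\theta^m\|\le L.$$

We may also assume that $\gamma_i$ and $\partial_x\gamma_i$, $i<m$, are holomorphic and uniformly bounded on these sets.

Let $\|\theta-\theta_0\|<r/(2L)$. A state within distance $r$ of the nominal trajectory is then again within distance $r$ of it after $m$ steps. Iterating, we find that all $\gamma_k(\cdot,\cdot,w)$, $w\in\mathbb Z^k$, are holomorphic and uniformly bounded on a common neighbourhood of $\{\theta_0\}\times\mathbb X$. By the chain rule, $\|\partial_x\gamma_k\|\le C2^{-k/m}$ there. This applies in particular to $\theta_0=\theta_*$.

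By (5), every zero of $d_{T_0}$ in $\mathbb K$ has its parameter in $\Theta_*$. At such a zero, Lemma 5 applies to all maps (7) at once and gives $d_\infty\le Cd_{T_0}$ nearby. Since $\mathbb X$ is convex, the derivative bound shows that both predictors forget their initial states in $\mathbb X$. Hence $\mathcal E(\theta)\le d_\infty(q)$ nearby.

Cover the zero set by finitely many such open neighbourhoods. On the rest of $\mathbb K$, the function $d_{T_0}$ is bounded away from zero, which yields $c_0$. ∎

### 4.2 An explicit horizon for minimal systems

Theorem 7 does not give a value for $T_0$. When the system has no redundant states, an explicit length works for every analytic parametrisation.

**Condition 8 (Minimality).**

(a) There are words $w^1,\dots,w^r$ over $\mathbb Z$, of lengths $k_i<\nu$, and an analytic map $\Phi:\mathbb R^{rn_\mathrm{y}}\to\mathbb R^{n_\mathrm{x}}$ such that

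$$\Phi(O_{\theta_*}(x))=x\quad\text{for all }x\in\mathbb R^{n_\mathrm{x}},\qquad O_\theta(x)=\mathrm{col}_i\,\gamma_{k_i}(\theta,x,w^i).$$

(b) There is an $\ell$ such that, for every $x\in\mathbb X$, the map $w\mapsto F_*^\ell(x,w)$ has rank $n_\mathrm{x}$ at some point.

Part (a) is global observability within $\nu$ samples, and part (b) is accessibility. The map $\pi_\theta=\Phi\circ O_\theta$ translates model states into system states. Its defect is

$$G(\theta,\hat x,z)=\begin{bmatrix}\pi_\theta(F_\theta(\hat x,z))-F_*(\pi_\theta(\hat x),z)\\ h_\theta(\hat x)-h(\pi_\theta(\hat x))\end{bmatrix},\qquad g(\theta)=\max_{\mathbb X\times\mathbb Z}\|G(\theta,\cdot,\cdot)\|.\tag{8}$$

Thus $g(\theta)$ is the uniform error of the state update and of the output map after the transformation $\pi_\theta$. Let

$$\rho(\theta,x)=\min_{\hat x\in\mathbb X}d_{\nu+1}(\theta,\hat x,x)$$

be the smallest $(\nu+1)$-step error that any encoder could achieve at the state $x$.

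**Theorem 9 (Explicit horizon).** *Under Condition 8 the following hold.*

*(i) For every $k$, $\ d_k(q)\le C_k\big(d_{\nu+1}(q)+g(\theta)\big)$ on $\mathbb K$.*

*(ii) For every $v'>0$ there is a $c>0$ such that, for all $\theta\in\Theta$ and $x\in\mathbb X$,*

$$\mathrm{vol}\big\{w\in\mathbb Z^\ell:\rho(\theta,F_*^\ell(x,w))<c\,g(\theta)\big\}\le v'.$$

**Proof.** For $z\in\mathbb Z$, the vectors $O_\theta(\hat x)-O_{\theta_*}(x)$ and $O_\theta(F_\theta(\hat x,z))-O_{\theta_*}(F_*(x,z))$ consist of prediction differences at steps $0,\dots,\nu$. The maps $\Phi$, $F_*$ and $h$ are Lipschitz on bounded sets. Therefore

$$\|\pi_\theta(\hat x)-x\|+\max_{z\in\mathbb Z}\|G(\theta,\hat x,z)\|\le C\,d_{\nu+1}(\theta,\hat x,x)\tag{9}$$

for $\theta\in\Theta$, $\hat x\in\mathbb X$ and $x$ in the compact set $\mathbb X\cup F_*^\ell(\mathbb X,\mathbb Z^\ell)$.

(i) The model states $\hat x_i=F_\theta^i(\hat x,w)$, $i\le k$, lie in a box that does not depend on $q\in\mathbb K$ or $w\in\mathbb Z^k$. By Lemma 6(i), $\|G\|\le C_kg(\theta)$ on the product of this box with $\mathbb Z$. Hence $\pi_\theta(\hat x_i)$ obeys the recursion $F_*$, and $h(\pi_\theta(\hat x_i))$ equals $h_\theta(\hat x_i)$, up to errors $C_kg(\theta)$. By (9), this sequence starts within $Cd_{\nu+1}(q)$ of $x$. Induction on $i$ gives the claim.

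(ii) Suppose the claim fails. Then there are $\theta_j\in\Theta$, $x^j\in\mathbb X$ and sets $A_j\subset\mathbb Z^\ell$ of volume greater than $v'$ such that

$$\rho(\theta_j,F_*^\ell(x^j,w))<g(\theta_j)/j,\qquad w\in A_j.$$

In particular $g(\theta_j)>0$. Pass to a subsequence along which $\theta_j\to\theta$, $x^j\to x$ and $G(\theta_j,\cdot,\cdot)/g(\theta_j)\to G_\infty$ uniformly on $\mathbb X\times\mathbb Z$, as in Lemma 6(ii). The zero set of $G_\infty$ is null, so the compact set

$$S=\{\hat x\in\mathbb X:G_\infty(\hat x,z)=0\text{ for all }z\in\mathbb Z\}$$

is null in $\mathbb R^{n_\mathrm{x}}$.

The set $A=\limsup_jA_j$ has volume at least $v'$. Fix $w\in A$. For the infinitely many $j$ with $w\in A_j$, choose a minimiser $\hat x^j$ in the definition of $\rho$, and let $\hat x$ be a limit point of these minimisers. Dividing (9) by $g(\theta_j)$ shows that $\hat x\in S$. Since $g$ is bounded, (9) also gives $\pi_\theta(\hat x)=F_*^\ell(x,w)$. Thus

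$$F_*^\ell(x,A)\subset\pi_\theta(S).$$

The map $\pi_\theta$ is smooth between spaces of the same dimension, so $\pi_\theta(S)$ is null. By Condition 8(b) and analyticity, $F_*^\ell(x,\cdot)$ is a submersion outside a closed null set. Preimages of null sets under it are therefore null. Hence $A$ is null, a contradiction. ∎

Part (ii) says that no encoder can hide the defect $g(\theta)$, because it would have to represent too many system states on the thin set where $G$ is small.

We now verify Condition 8 for the architecture recommended in [1], namely tanh networks with a linear bypass:

$$\begin{aligned}f(x,u,e)&=\mathsf Ax+\mathsf Bu+\mathsf Ke+\phi_f\big(\tanh(\mathsf W_xx+\mathsf W_uu+\mathsf W_ee+b)\big),\\ h(x)&=\mathsf Cx+\phi_h\big(\tanh(\mathsf W_hx+b')\big).\end{aligned}\tag{10}$$

The maps $\phi_f$ and $\phi_h$ represent the remaining layers and are analytic on the whole space.

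**Proposition 10 (Networks with a bypass).** *Suppose that $\mathsf A$ is invertible, $(\mathsf A,\mathsf B)$ is controllable, $(\mathsf A,\mathsf C)$ is observable, and no row of $\mathsf W_u$ or $\mathsf W_h\mathsf B$ is zero. Then (10) satisfies Condition 8 with $\nu=n_\mathrm{x}+1$ and $\ell=n_\mathrm{x}$.*

These hypotheses fail only on a proper algebraic subset of the weights. The proof saturates the units with large inputs, a familiar device for recurrent networks (see, e.g., [18]).

**Proof.** Choose $u^\circ$ such that $\mathsf W_uu^\circ$ and $\mathsf W_h\mathsf Bu^\circ$ have no zero entry. From a fixed state $x_0$, apply $e_k=0$ and $u_k=s^{k+1}u^\circ$, and let $s\to\infty$. The nonlinear terms are bounded, so $x_k=s^k\mathsf Bu^\circ+O(s^{k-1})$ for $k\ge1$.

All first-layer units of $f$ therefore saturate for $k\ge0$, and those of $h$ for $k\ge1$, with signs that do not depend on $x_0$. At these steps $\partial_xf\to\mathsf A$, $\partial_uf\to\mathsf B$ and $\partial h\to\mathsf C$. For two initial states,

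$$h(x_k)-h(x_k')\to\mathsf C\mathsf A^k(x_0-x_0'),\qquad1\le k\le n_\mathrm{x}.\tag{11}$$

The derivative of $x_{n_\mathrm{x}}$ with respect to the inputs tends to $[\mathsf A^{n_\mathrm{x}-1}\mathsf B\ \cdots\ \mathsf B]$, which has rank $n_\mathrm{x}$. The map from the inputs to $x_{n_\mathrm{x}}$ factors through $F_*^{n_\mathrm{x}}(x_0,\cdot)$. This proves (b).

For (a), suppose that two pairs $(x_0,\zeta)$ and $(x_0',\zeta')$ in $\mathbb R^{2n_\mathrm{x}}$ give the same values of $\gamma_k$ and $(\partial_x\gamma_k)\zeta$ at $\theta_*$, for all $k\le n_\mathrm{x}$ and all words in the interior of $\mathbb Z^{n_\mathrm{x}}$. By analyticity they do so for all words.

Take the word with letters $(u_k,h(x_k))$ from the trajectory above. Both predictors have zero prediction error on it, so both follow noise-free trajectories. Now (11), invertibility of $\mathsf A$ and observability give $x_0=x_0'$.

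The tangent vector $\zeta-\zeta'$ is propagated by $\partial_xF_*=\partial_xf-\partial_ef\,\partial h$. By assumption, $\partial h$ annihilates the propagated vector at each step, so only $\partial_xf$ acts on it. In the limit, $\mathsf C\mathsf A^k(\zeta-\zeta')=0$ for $1\le k\le n_\mathrm{x}$. Hence $\zeta=\zeta'$.

We next use Sontag's theorem [19, Thm. 2]: for a real analytic function on a product $\mathcal X\times\mathcal U$ of connected analytic manifolds, some $2\dim\mathcal X+1$ points of $\mathcal U$ separate all pairs in $\mathcal X$ that any point of $\mathcal U$ separates. Apply it to

$$\big((x,\zeta),(w,\alpha,\alpha')\big)\mapsto\sum_{k=0}^{n_\mathrm{x}}\Big(\alpha_k^\top\gamma_k(\theta_*,x,w)+(\alpha_k')^\top\partial_x\gamma_k(\theta_*,x,w)\,\zeta\Big),$$

with $w$ in the interior of $\mathbb Z^{n_\mathrm{x}}$. The resulting words and their prefixes make $O_{\theta_*}$ an injective immersion.

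For a fixed word, $\gamma_k(\theta_*,x,w)$ equals $\mathsf C(\mathsf A-\mathsf K\mathsf C)^kx$ plus a bounded function of $x$. The pair $(\mathsf A-\mathsf K\mathsf C,\mathsf C)$ is observable, so $O_{\theta_*}$ is proper. Its image is thus a closed analytic submanifold, on which its inverse is analytic. By Cartan's theorem [20], an analytic function on a closed analytic submanifold of a Euclidean space extends analytically to the whole space. Extending the inverse gives $\Phi$. ∎

### 4.3 Consistency of the estimator

From now on, set

$$\tau=\begin{cases}\nu+1&\text{if Condition 8 is assumed,}\\ T_0&\text{otherwise.}\end{cases}$$

For the networks of Proposition 10, $\tau=n_\mathrm{x}+2$.

Let $T\ge\tau$ and $J=1$. If $\mathbb X$ is *invariant*, meaning that $f_\theta(x,u,e)\in\mathbb X$ for all $\theta\in\Theta$, $x\in\mathbb X$, $u$ and $e$, one may take $J=T-\tau+1$ instead. This second choice is needed only for unbounded $T$. Define

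$$R_k(\xi)=\frac1{MJ}\sum_{t=n+1}^{N-T+1}\sum_{j=0}^{J-1}d_k^2(\theta,\hat x_{t+j|t},x_{t+j}).\tag{12}$$

For $J=1$, this evaluates the model and its encoder together. It is the squared worst-case error over all $k$-step continuations in $\mathbb Z$, averaged over the starting points. The horizon $k$ may be far larger than $T$.

*Convergence:* We first prove a finite-sample bound.

**Theorem 11 (Convergence).** *Let $T\ge\tau$, and suppose that $\mathbb E\exp(b^\top e_k)\le\exp(\sigma^2\|b\|^2/2)$ for some $\sigma>0$ and all $b$. For $0<\delta<1$, with probability at least $1-\delta-CN^{-3}$,*

$$R_k(\hat\xi_N)\le C_k\,\frac TJ\left(a_N+\frac{H_N+1+\log(1/\delta)}N\right)\qquad\text{for all }k.\tag{13}$$

*Under Condition 8, a bound of the same form holds for $g(\hat\theta_N)^2$.*

**Proof.** Put $\beta=H_N+\log((2\tau+\ell+2)/\delta)$, with $\ell=0$ if Condition 8 is not assumed. By Markov's inequality, the event $\Omega_N=\{\max_k\|z_k\|\le N^2\}$ has probability at least $1-CN^{-3}$.

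*Step 1: the estimate has small $Q$.* Up to a term that does not depend on $\xi$, we have $V=Q-2S$, where

$$S(\xi)=\sum_sb_s^\top e_s,\qquad b_s=\frac1{MT}\sum_{t+k=s}\Delta_{t,k}(\xi).$$

The vector $b_s$ is $\mathcal F_{s-1}$-measurable, and its sum has at most $\min(M,T)$ terms. By Cauchy–Schwarz,

$$\sum_s\|b_s\|^2\le Q/\max(M,T)\le4Q/N.$$

For real $\kappa$, the variable $\exp(\kappa S-\frac12\kappa^2\sigma^2\sum_s\|b_s\|^2)$ has mean at most one. Take $\kappa=\pm N/(16\sigma^2)$. For each $\xi'\in\Xi'$, outside an event of probability $2e^{-\beta}$,

$$|S(\xi')|\le Q(\xi')/8+16\sigma^2\beta/N.$$

Let $\xi'$ be the point of $\Xi'$ associated with $\xi$. On $\Omega_N$ we have $|S(\xi)-S(\xi')|\le C/N$ and $Q(\xi')\le2Q(\xi)+2N^{-6}$. Outside the exceptional events, it follows that

$$|S(\xi)|\le Q(\xi)/4+C\beta/N\qquad\text{for all }\xi\in\Xi.\tag{14}$$

Since $V(\hat\xi_N)\le V(\xi)+1/N$ for every $\xi$, we obtain

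$$Q(\hat\xi_N)\le3a_N+C\beta/N.\tag{15}$$

*Step 2: each subsection detects the error.* Let $A\subset\mathbb Z^m$ have volume at most $v^m$. It may depend measurably on the past up to time $s-1$. Then

$$\mathbb P\big(z_s^{s+m-1}\in\mathbb Z^m\setminus A\mid\mathcal F_{s-1}\big)\ge p^m.\tag{16}$$

Indeed, the first letters whose section of $A$ has volume above $v^{m-1}$ form a set of volume at most $v$. Condition 2 and induction on $m$ give (16).

Fix $\xi'=(\theta',\eta')\in\Xi'$. For $j<J$ and $s=t+j$, let

$$Y_{t,j}=\min\Big(1,\ \sum_{i=0}^{\tau-1}\|\Delta_{t,j+i}(\xi')\|^2\Big).$$

The sum equals $\|D(q,z_s^{s+\tau-2})\|^2$. Here $q=(\theta',\hat x_{s|t},x_s)\in\mathbb K$ is $\mathcal F_{s-1}$-measurable, and $D$ stacks the first $\tau$ prediction differences in (4). Lemma 6(iii), inequality (16) and boundedness of $d_\tau$ give

$$\mathbb E[Y_{t,j}\mid\mathcal F_{s-1}]\ge c\,d_\tau^2(\theta',\hat x_{s|t},x_s).\tag{17}$$

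Under Condition 8, the right-hand side is at least $c\rho^2(\theta',x_s)$. For $s>\ell$ we have $x_s=F_*^\ell(x_{s-\ell},z_{s-\ell}^{s-1})$. Theorem 9(ii) and (16) then give

$$\mathbb E[Y_{t,j}\mid\mathcal F_{s-\ell-1}]\ge c\,g(\theta')^2.\tag{18}$$

*Step 3: from conditional means to the data.* A variable $Y\in[0,1]$ satisfies $\mathbb E[e^{-Y}\mid\mathcal G]\le\exp(-\frac12\mathbb E[Y\mid\mathcal G])$ for every $\sigma$-algebra $\mathcal G$. Let $Y_s\in[0,1]$ be adapted to a filtration $(\mathcal G_s)$. Apply this bound and Markov's inequality on each residue class of $s$ modulo $m$. Outside an event of probability $me^{-\beta}$,

$$\sum_s\mathbb E[Y_s\mid\mathcal G_{s-m}]\le2\sum_sY_s+2m\beta.\tag{19}$$

Use (19) with

$$Y_s=\frac1{\min(M,J)}\sum_{t+j=s}Y_{t,j},\qquad\mathcal G_s=\mathcal F_{s+\tau-2},\qquad m=\tau-1.$$

We have $\sum_{t,j}Y_{t,j}\le\tau MTQ(\xi')$ and $1/\max(M,J)\le4T/(JN)$. Together with (17), this yields

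$$R_\tau(\xi')\le C\,\frac TJ\Big(Q(\xi')+\frac\beta N\Big).\tag{20}$$

Under Condition 8, use (19) again for $s>\ell$ with $m=\tau-1+\ell$. The omitted pairs $(t,j)$ form a fraction at most $\ell/\max(M,J)$ of all pairs, and $g$ is bounded. By (18), the bound (20) therefore also holds for $g(\theta')^2$.

Summed over $\Xi'$, the exceptional probabilities in Steps 1 and 3 are at most $\delta$. The functions $d_\tau$ and $g$ are Lipschitz, so on $\Omega_N$ both bounds extend from $\Xi'$ to $\Xi$ with a larger constant. Insert (15), and apply Theorem 9(i) under Condition 8 or (5) otherwise. ∎

*Consistency:* The main result needs only finite noise variance.

**Theorem 12 (Consistency).** *Let Conditions 1 and 2 hold, and let $T\ge\tau$ be fixed. Suppose that $H_N=o(N)$ and that $a_N\to0$ almost surely. Then, with probability one as $N\to\infty$,*

$$\mathrm{dist}(\hat\theta_N,\Theta_*)\to0\qquad\text{and}\qquad R_k(\hat\xi_N)\to0\quad\text{for every }k.$$

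*Under Condition 8, also $g(\hat\theta_N)\to0$. If $\mathbb X$ is invariant, the same conclusions hold for any sequence $T=T_N\ge\tau$, with $J=T-\tau+1$.*

**Proof.** In both cases $T/J$ is bounded. Take $\delta=N^{-2}$, so that $\beta=o(N)$ and all exceptional probabilities are summable. Steps 2 and 3 above do not use the sub-Gaussian assumption. By the Borel–Cantelli lemma, their bounds hold almost surely for all large $N$. For the claims on $R_k$ and $g$, it thus suffices to prove that $Q(\hat\xi_N)\to0$.

Fix $\varepsilon>0$. Write $e_k=e_k'+e_k''$, where $e_k'$ is a bounded, centred truncation of $e_k$ and $\mathbb E\|e_k''\|^2<\varepsilon$. Split $S=S'+S''$ accordingly. Bound (14) applies to $S'$.

By the strong law of large numbers, $N^{-1}\sum_k\|e_k''\|^2\le\varepsilon$ for all large $N$. Each sample has total weight at most $4/N$ in (2). Hence, uniformly in $\xi$,

$$|S''|\le\sqrt{4\varepsilon Q}\le Q/8+8\varepsilon.$$

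So $|S|\le3Q/8+8\varepsilon+o(1)$ uniformly on $\Xi$. This gives $Q(\hat\xi_N)\le7a_N+128\varepsilon+o(1)$. Letting $\varepsilon\to0$ along a sequence proves $Q(\hat\xi_N)\to0$.

Finally, $R_{T_0}(\hat\xi_N)\to0$ provides points $q_N\in\mathbb K$ with parameter $\hat\theta_N$ and $d_{T_0}(q_N)\to0$. Every limit point of $(q_N)$ has $d_{T_0}=0$, and hence $d_\infty=0$ by (5). Every limit point of $(\hat\theta_N)$ therefore lies in $\Theta_*$. ∎

### 4.4 Choice of the encoder and rate of convergence

The hypotheses on $a_N$ and $H_N$ can be met as soon as the true predictor forgets its initial state. No exact encoder has to exist.

**Condition 13 (Forgetting of the true predictor).** There are $C_0$ and $0<\lambda<1$ such that, almost surely,

$$\|F_*^k(x',z_t^{t+k-1})-x_{t+k}\|\le C_0\lambda^k\|x'-x_t\|\qquad\text{for all }x'\in\mathbb X,\ t\ge1,\ k\ge0.$$

All encoders below are clipped to $\mathbb X$. A *staged encoder* of lag $n$ starts from a fixed $s_0\in\mathbb X$, computes $s_{i+1}=F_{\eta_i}(s_i,z_{t-n+i})$ for $i<n$, and returns $s_n$. It is a feedforward network whose stages have separate parameters $\eta_i\in\Theta$.

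**Corollary 14 (Neural encoders).** *Let Conditions 1, 2 and 13 hold. Let $f_\theta$ and $h_\theta$ be networks with Lipschitz activations, with or without a bypass.*

*(i) Let $T\ge\tau$ be fixed, and suppose that $\limsup_NN^{-1}\sum_k\|u_k\|^2<\infty$ almost surely. Use tanh encoders with one hidden layer whose lag, width and weight bound tend to infinity and are $O(\log N)$. Then the conclusions of Theorem 12 hold.*

*(ii) Let $T\ge\tau$ be fixed and let the noise be sub-Gaussian. Use staged encoders with $n=\lceil\kappa\log N\rceil$, where $\kappa\ge1/(2\log(1/\lambda))$ is fixed. Then, almost surely,*

$$R_k(\hat\xi_N)=O(\log^2N/N)\qquad\text{for every }k.$$

*Moreover, $g(\hat\theta_N)=O(\log N/\sqrt N)$ under Condition 8, and $\mathcal E(\hat\theta_N)=O(\log N/\sqrt N)$ under Condition 4.*

*(iii) Let $\mathbb X$ be invariant. Use any fixed tanh encoder architecture with weights in a compact set. If $T\to\infty$ and $T=o(N)$, then the conclusions of Theorem 12 hold.*

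**Proof.** Condition 13 and the Lipschitz continuity of $h$ on bounded sets give

$$Q(\theta_*,\eta)\le\frac C{MT}\sum_t\|\psi_\eta(z_{t-n}^{t-1})-x_t\|^2.\tag{21}$$

For networks with bounded weights and Lipschitz activations,

$$\|F_\theta(x,z)\|\le C(1+\|x\|+\|z\|),$$

$$\|F_\theta(x,z)-F_{\theta'}(x',z)\|\le C\|x-x'\|+C(1+\|x\|+\|z\|)\|\theta-\theta'\|,$$

and similar bounds hold for $h_\theta$. On data bounded by $N^2$, a composition of $m$ steps is thus Lipschitz in its parameters and initial state, with constant $C^mN^2$. Grids in parameter space give $H_N=O(\log^3N)$ in (i), $H_N=O(n(n+\log N))$ in (ii), and $H_N=O(T+\log N)$ in (iii).

For (i), fix $m$ and $L$. By universal approximation [21], the encoder family eventually contains maps of the last $m$ samples that approximate the clipped $F_*^m(s_0,\cdot)$ to any given accuracy whenever these samples have norm at most $L$. The windows containing a larger sample have asymptotic frequency $O(m/L^2)$. On them the encoder error is at most the diameter of $\mathbb X$. By (21) and Condition 13,

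$$\limsup_Na_N=O(\lambda^{2m}+m/L^2)\quad\text{almost surely}.$$

Let $L\to\infty$ and then $m\to\infty$.

For (ii), take all $\eta_i=\theta_*$. Then (21) gives $a_N\le C\lambda^{2n}\le C/N$. Apply Theorem 11 with $\delta=N^{-2}$ and the Borel–Cantelli lemma. Some term of $R_{T_0}(\hat\xi_N)$ is at most the average, so (6) gives the bound on $\mathcal E$ for large $N$.

For (iii), inequality (21) gives $a_N\le C/T$. ∎

The rate in (ii) is optimal up to the logarithm, since estimating a constant output in Gaussian noise already incurs an error of order $N^{-1/2}$. Part (iii) covers the regime $T\to\infty$ of [1] without requiring the other models to forget their initial states.

## 5 Sharpness of the results

The examples below use independent Gaussian noise and i.i.d. inputs that are uniform on $[-1,1]$. Condition 2 therefore holds.

### 5.1 Truncation length

Consider the linear models with output $x^{(1)}$ and state update

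$$x_{k+1}^{(i)}=x_k^{(i+1)}\quad(i<n_\mathrm{x}),\qquad x_{k+1}^{(n_\mathrm{x})}=\theta^\top x_k+u_k,$$

with a stable $\theta_*$. Condition 8 holds with $\nu=n_\mathrm{x}$. For $T\le\nu$, every prediction is a component of the encoder output, so the loss does not depend on $\theta$.

The threshold $\nu+1$ therefore cannot be lowered. If $\theta_*^{(1)}\neq0$, the system also satisfies Proposition 10 with $\phi_f=\phi_h=0$. Hence $n_\mathrm{x}+2$ is within one step of the best length for that class.

### 5.2 Model order

Represent the system $y_k=e_k$ with one redundant state, $x_{k+1}=x_k/2$ on $\mathbb X=[0,1]$. Let the encoder return the constant $1$, and take

$$h_\theta(x)=\theta P(x),\qquad P(x)=1+\sum_{i=1}^T\alpha_i\tanh(\omega_ix),\qquad\theta\in[0,1],\quad\theta_*=0.$$

The functions $\omega\mapsto\tanh(2^{-k}\omega)$, $0\le k<T$, are linearly independent, because their derivatives decay at different exponential rates. We can therefore choose $\omega_i$ and $\alpha_i$ such that $P(2^{-k})=0$ for all $0\le k<T$.

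Then $a_N=0$ and the loss does not depend on $\theta$, while the long-run prediction equals $\theta$. One redundant state and $T$ neurons thus defeat the truncation length $T$. Without minimality, no threshold can depend on $n_\mathrm{x}$ alone.

### 5.3 Activation function

Keep the system, state and encoder of Section 5.2, but take $h_\theta(x)=\phi(\theta-x)$. Here $\phi$ is infinitely differentiable, zero on $(-\infty,0]$ and positive elsewhere. A ReLU works equally well. A similar smooth counterexample appears in [19] for a different question.

All models are contractive and $\Theta_*=\{0\}$. For every $T$, the loss is constant on $[0,2^{-T}]$, so it always has a minimiser with $\theta\ge2^{-T}$. For this single model set, the conclusion of Theorem 12 fails at every fixed $T$. The differentiability assumed in [1] is therefore not enough.

### 5.4 Encoder window length

Consider the stationary system

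$$x_{k+1}=ax_k+u_k,\qquad y_k=x_k^2+\theta+e_k,$$

with known $0<a<1$, unknown $\theta\in[-1,1]$ and $\theta_*=0$. Fix $n$ and $T\ge2$, and allow every measurable encoder.

Let $m_1$ and $m_2$ be the first two conditional moments of $x_t$ given $z_{t-n}^{t-1}$. The Gaussian likelihood is positive, so this conditional law is nondegenerate and $m_2>m_1^2$. Future inputs are centred and independent of the past. Up to terms free of $(\hat x,\theta)$, the conditional expected loss of a subsection is therefore proportional to

$$\sum_{k=0}^{T-1}\big(a^{2k}(\hat x^2-m_2)+\theta\big)^2+\kappa_T(\hat x-m_1)^2,\qquad\kappa_T>0.$$

At $\theta=0$, its derivative in $\hat x$ is positive for $\hat x\ge\sqrt{m_2}$ and negative for $\hat x\le-\sqrt{m_2}$. An optimal encoder thus has $\hat x^2<m_2$, which makes the derivative in $\theta$ strictly negative. Hence $\theta_*$ does not minimise the expected loss. In general, $n$ and $T$ cannot both stay fixed.

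## 6 Conclusion

For analytic models and exciting data, the subspace encoder estimator is consistent at a fixed truncation length, without a stability constraint on the model set. For minimal systems, one step beyond the observability index suffices, and this cannot be improved in general. For generic tanh networks with a bypass, $n_\mathrm{x}+2$ steps suffice. With a logarithmic encoder lag and sub-Gaussian noise, the rate is within a logarithmic factor of the parametric one.

The constants in our bounds, and the threshold $T_0$ for non-minimal systems, come from compactness and Noetherian arguments and are not explicit. Longer subsections may still improve these constants, and quantifying that trade-off remains open.
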